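# Fast Rates for (Bucket) Ranking: a Rearrangement Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on the rankings of $n$ items can be summarized by a bucket order, that is, an ordered partition of the items. Achab, Korba and Clémençon (2019) measure the quality of such a summary by a transportation distortion. They show that, under strong stochastic transitivity with margin $h$, the best bucket order of a given shape is learnt from $N$ rankings at rate $1/N$. This article gives a short proof of their theorem. Two sums of matrix entries are compared through one intermediate sum, first column by column and then row by row. This replaces the inductions over exchanges of items, the variance bound and Bernstein's inequality. The only probabilistic tool left is Hoeffding's bound for a binomial proportion. The result is also stronger: the constant $2^{\binom n2+1}n^2/h$ becomes $4n^2/h$, and the bound holds for all shapes at once. An auxiliary inequality of the original article, which is false as stated, is corrected along the way.

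## 1. Introduction

Preference data are hard to summarize, because a distribution on the rankings of $n$ items has $n!-1$ free parameters. A consensus ranking reduces it to a single point. Achab et al. (2019) proposed an intermediate description: the items are grouped into ordered buckets, and randomness is retained only inside each bucket. The buckets are chosen by minimizing an empirical distortion.

The statistical analysis in that article culminates in its "Fast rates" theorem, which is the result we reprove. It rests on a structural theorem, according to which the optimal buckets are consecutive segments of the Kemeny median. We prove both from the definitions.

The idea is that the distortion is a sum over pairs $(i,j)$, and that the bucket labels of $i$ and of $j$ can be corrected separately. With $j$ fixed, correcting the labels of the items $i$ is a one-dimensional sorting problem, and the same holds with the roles exchanged. The signs of the resulting terms identify the optimum. The number of these terms controls the sampling error.

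Section 2 fixes the notation and reviews earlier work. Section 3 states the results, Section 4 examines their sharpness on two examples, and Section 5 concludes. The complete proof is in Appendix A. Appendix B, which that proof does not use, treats the two bounds of Achab et al. (2019) that assume no transitivity.

## 2. Preliminaries - Background

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A ranking $\sigma\in\mathfrak S_n$ gives item $i$ the rank $\sigma(i)$. For a random ranking $\Sigma\sim P$, let $p$ be the matrix with entries $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$ for $i\ne j$, and $p_{i,i}=1/2$. Thus $p_{i,j}+p_{j,i}=1$.

A *bucket order* is an ordered partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ of $[n]$ into nonempty sets. We write $i\prec_{\mathcal C}j$ when the bucket of $i$ comes strictly before that of $j$. The *shape* of $\mathcal C$ is $\lambda=(\#\mathcal C_1,\dots,\#\mathcal C_K)$. The set $\mathbf C_{K,\lambda}$ of bucket orders of shape $\lambda$ has $\binom n\lambda=n!/\prod_k\lambda_k!$ elements. Each of them orders the same number $\kappa(\lambda)=\sum_{k<l}\lambda_k\lambda_l$ of pairs.

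For a real $n\times n$ matrix $M$, put

$$M(\mathcal C)=\sum_{i\prec_{\mathcal C}j}M_{i,j},\qquad \|M\|_\infty=\max_{i,j}|M_{i,j}|.$$

We call $M$ *monotone* if

$$M_{x,j}\ge M_{y,j}\quad\text{and}\quad M_{i,y}\ge M_{i,x}\qquad\text{for all } x<y \text{ and all } i,j. \tag{1}$$

### 2.1 Consensus and Stochastic Transitivity

The Kendall distance $d_\tau(\sigma,\sigma')$ counts the pairs that $\sigma$ and $\sigma'$ order differently. A *Kemeny median* of $P$ is a ranking $\sigma$ minimizing $\mathbb E[d_\tau(\Sigma,\sigma)]=\sum_{\sigma(i)<\sigma(j)}p_{j,i}$.

**Definition 1.** The distribution $P$ is *strictly and strongly stochastically transitive* if $p_{i,j}\neq1/2$ for $i\ne j$ and, for distinct $i,j,k$,

$$p_{i,j}\ge \tfrac12\ \text{ and }\ p_{j,k}\ge \tfrac12\quad\Longrightarrow\quad p_{i,k}\ge\max(p_{i,j},p_{j,k}).$$

It satisfies the low-noise condition $\mathbf{NA}(h)$, where $h>0$, if $|p_{i,j}-1/2|\ge h$ for all $i\ne j$.

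A strictly and strongly stochastically transitive $P$ satisfies $\mathbf{NA}(h)$ for some $h>0$. Moreover, the relation $p_{i,j}>1/2$ is a strict total order. This order is the unique Kemeny median, since it makes the cheaper choice for every pair.

**For such a $P$, we always number the items so that the Kemeny median is the identity.** Then $p$ is monotone. To see this, let $x<y$.

- If $j>y$, the triple $(x,y,j)$ gives $p_{x,j}\ge p_{y,j}$.
- If $j<x$, the triple $(j,x,y)$ gives $p_{j,y}\ge p_{j,x}$, which is the same inequality.
- If $x\le j\le y$, then $p_{x,j}\ge1/2\ge p_{y,j}$.

This is the first half of (1). The second half follows from $p_{i,j}=1-p_{j,i}$.

### 2.2 Couplings and Distortion

A ranking $\sigma'$ *extends* $\mathcal C$ if $\sigma'(i)<\sigma'(j)$ whenever $i\prec_{\mathcal C}j$. The *distortion* $\Lambda_P(\mathcal C)$ is the least value of $\mathbb E[d_\tau(\Sigma,\Sigma')]$ over all couplings in which $\Sigma\sim P$ and $\Sigma'$ extends $\mathcal C$ almost surely. Equivalently, it is the Wasserstein distance from $P$ to the set of distributions supported on the extensions of $\mathcal C$.

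The next formula is due to Achab et al. (2019). Appendix A contains a direct proof.

**Proposition 2.** *For every $P$ and every $\mathcal C\in\mathbf C_{K,\lambda}$,*

$$\Lambda_P(\mathcal C)=\sum_{i\prec_{\mathcal C}j}p_{j,i}=\kappa(\lambda)-p(\mathcal C).$$

Let $\Sigma_1,\dots,\Sigma_N$ be independent with law $P$. Denote by $\widehat p$ and $\widehat\Lambda_N$ the pairwise matrix and the distortion of their empirical distribution. We write $\widehat{\mathcal C}_{K,\lambda}$ for an arbitrary minimizer of $\widehat\Lambda_N$ over $\mathbf C_{K,\lambda}$, and set $\eta=\|p-\widehat p\|_\infty$.

By Hoeffding (1963), an average of $N$ independent Bernoulli variables deviates from its mean by at least $t>0$ with probability at most $2e^{-2Nt^2}$. Summing over the $\binom n2$ pairs gives

$$\mathbb P\{\eta\ge t\}\le n(n-1)e^{-2Nt^2}. \tag{2}$$

### 2.3 Related Work

Let $P$ be strictly and strongly stochastically transitive and satisfy $\mathbf{NA}(h)$. The fast-rate theorem of Achab et al. (2019, Section 3) states that, for each shape $\lambda$, with probability at least $1-\delta$,

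$$\Lambda_P(\widehat{\mathcal C}_{K,\lambda})-\min_{\mathcal C\in\mathbf C_{K,\lambda}}\Lambda_P(\mathcal C)\le\frac{2^{\binom n2+1}n^2}{h}\cdot\frac{\log\big(\binom n\lambda/\delta\big)}{N}. \tag{3}$$

Their proof expands the effect of exchanging two items between buckets, and bounds the excess distortion from below by induction. A second expansion and a second induction bound the variance of the excess loss; this is where the exponential factor enters. Bernstein's inequality and a union bound over $\mathbf C_{K,\lambda}$ complete the argument.

We know of no later proof of (3). Clémençon and Irurozki (2026) develop a different transportation summary, based on local medians. Romano et al. (2026) study the computation of medians with prescribed bucket sizes.

Two of our ingredients are classical. Part (i) of Lemma 3 below is a rearrangement inequality in the tradition of Hardy, Littlewood and Pólya (1952, Chapter X). It is a special case of a known solvable case of the quadratic assignment problem, that of two matrices monotone along rows and columns ("graded" matrices; see Çela, 1998). Shah et al. (2015) use a row-wise inequality of this kind for stochastically transitive matrices. Controlling an empirical minimizer through the pairwise frequencies follows Korba et al. (2017), who treat the case $K=n$.

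What we add is a truncation that turns the rearrangement inequality into a margin bound, and the observation that the same rearrangement also bounds the noise.

## 3. Empirical Distortion Minimization - Rearrangement and Fast Rates

For a shape $\lambda$, let $\mathcal C^*=\mathcal C^{*(K,\lambda)}$ be the bucket order that cuts the list $1,\dots,n$ into consecutive intervals of lengths $\lambda_1,\dots,\lambda_K$. For $\mathcal C\in\mathbf C_{K,\lambda}$, define the excess distortion and the number of inversions by

$$\Delta(\mathcal C)=\Lambda_P(\mathcal C)-\Lambda_P(\mathcal C^*),\qquad I(\mathcal C)=\#\{(i,j):\ i\prec_{\mathcal C}j,\ i>j\}.$$

Note that $I(\mathcal C)=0$ only for $\mathcal C=\mathcal C^*$. All the combinatorics is contained in the following lemma.

**Lemma 3** (Rearrangement). *Let $\mathcal C\in\mathbf C_{K,\lambda}$ and let $M$ be a real $n\times n$ matrix.*

*(i) If $M$ is monotone, then $M(\mathcal C)\le M(\mathcal C^*)$.*

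*(ii) In all cases, $|M(\mathcal C^*)-M(\mathcal C)|\le4n\|M\|_\infty\sqrt{I(\mathcal C)}$.*

**The optimal bucket order.** Applying part (i) to the entrywise maximum of $p$ and $1/2+h$ gives the structural theorem.

**Theorem 4.** *Let $P$ be strictly and strongly stochastically transitive and satisfy $\mathbf{NA}(h)$. For every shape $\lambda$ and every $\mathcal C\in\mathbf C_{K,\lambda}$,*

$$\Delta(\mathcal C)\ \ge\sum_{i\prec_{\mathcal C}j,\ i>j}\Big(\frac12+h-p_{i,j}\Big)\ \ge\ 2h\,I(\mathcal C). \tag{4}$$

*In particular, the segmentation $\mathcal C^{*(K,\lambda)}$ of the Kemeny median is the unique minimizer of $\Lambda_P$ over $\mathbf C_{K,\lambda}$.*

Achab et al. (2019) state a lower bound with summand $2(1/2-p_{i,j})$. That bound is false, as Section 4 shows. The only consequence they use for fast rates is $\Delta(\mathcal C)\ge2hI(\mathcal C)$, which (4) establishes.

**The empirical minimizer.** Applying part (ii) to $p-\widehat p$ gives the main result.

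**Theorem 5** (Fast rates). *Let $P$ be strictly and strongly stochastically transitive and satisfy $\mathbf{NA}(h)$. For every sample, every shape $\lambda$ and every empirical minimizer,*

$$\Delta(\widehat{\mathcal C}_{K,\lambda})\le\frac{8n^2\eta^2}{h}. \tag{5}$$

*Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all shapes,*

$$\Lambda_P(\widehat{\mathcal C}_{K,\lambda})-\Lambda_P(\mathcal C^{*(K,\lambda)})\le\frac{4n^2}{h}\cdot\frac{\log\big(n(n-1)/\delta\big)}{N}. \tag{6}$$

*This implies (3) for all $n$, $N$, $\lambda$ and $\delta$.*

No transitivity is required of the empirical distribution.

**Remark 6** (The original constant). To obtain only (3), one may skip Lemma 3(ii). Write $\Delta=\Delta(\widehat{\mathcal C}_{K,\lambda})$. Since $|\Lambda_P-\widehat\Lambda_N|\le\kappa(\lambda)\eta$ on $\mathbf C_{K,\lambda}$, we have $\Delta\le2\kappa(\lambda)\eta$. By (4), either $\Delta=0$ or $\Delta\ge2h$. Hence

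$$\Delta\le\frac{\Delta^2}{2h}\le\frac{2\kappa(\lambda)^2\eta^2}{h}.$$

Now (2) gives (3), because $\kappa(\lambda)^2\le2^{\binom n2}n^2$ and, for $K\ge2$, $n(n-1)\le\binom n\lambda^2$.

**Remark 7** (Exact recovery). If $\widehat{\mathcal C}_{K,\lambda}\ne\mathcal C^{*(K,\lambda)}$, then (4) and (5) force $\eta\ge h/(2n)$. By (2), the optimal bucket orders of all shapes are therefore recovered exactly with probability at least $1-n(n-1)e^{-Nh^2/(2n^2)}$.

## 4. Examples on Toy Distributions

**The margin inequality.** The lower bound printed in Achab et al. (2019) reads

$$\Delta(\mathcal C)\ge2\sum_{j\prec_{\mathcal C}i}(1/2-p_{i,j})\,\mathbb I\{p_{i,j}<1/2\}.$$

Taken literally, it fails at $\mathcal C=\mathcal C^*$ whenever $K\ge2$: the left side is zero and the right side is positive. The sum is evidently meant to run over inverted pairs, giving

$$\Delta(\mathcal C)\ge2T(\mathcal C),\qquad\text{where}\quad T(\mathcal C)=\sum_{i\prec_{\mathcal C}j,\ i>j}(1/2-p_{i,j}).$$

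This version fails too. Take $n\ge3$ and $0<h<1/2$. Let item $n$ always be ranked last. Let the other items appear in increasing order with probability $1/2+h$, and in decreasing order otherwise. Then $p_{i,j}=1/2+h$ for $i<j<n$, and $p_{i,n}=1$ for $i<n$, so all the hypotheses hold. For $\mathcal C=(\{n\},\{1,\dots,n-1\})$,

$$\Delta(\mathcal C)=(n-1)-(n-2)(1/2-h)\ <\ n-1=2T(\mathcal C).$$

As $h\to0$, the ratio $\Delta(\mathcal C)/T(\mathcal C)$ tends to $n/(n-1)$. So no universal constant larger than $1$ can multiply $T(\mathcal C)$. Theorem 4, which says that $\Delta\ge T+hI$, attains this constant.

**The order of the fast rate.** Let $n$ be even, $\lambda=(n/2,n/2)$ and $h=1/(2\sqrt N)$. Let $P$ give mass $1/2+h$ to the identity and the remaining mass to the reversed ranking. If $q$ is the frequency of the identity in the sample, then

$$\Delta(\mathcal C)=2hI(\mathcal C),\qquad\widehat\Lambda_N(\mathcal C)=(1-q)\kappa(\lambda)+(2q-1)I(\mathcal C).$$

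When $q<1/2$, the empirical minimizer has all of its $n^2/4$ pairs inverted. Its excess distortion is then $hn^2/2=n^2/(8hN)$. By the central limit theorem, the probability of this event tends to $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. Thus, as a bound valid for all shapes and margins, (6) is sharp up to a constant and the logarithmic factor.

## 5. Conclusion

Both the form of the optimal bucket order and the fast rate for its empirical counterpart follow from sorting a sum by columns and then by rows. The exponential constant in (3) is unnecessary, while the factor $n^2/h$ is needed in general. We have not determined whether the $\log n$ term in (6) can be removed.

## Appendix A - Technical Proofs

### Proof of Proposition 2

If $\Sigma'$ extends $\mathcal C$, it disagrees with $\Sigma$ on every pair $i\prec_{\mathcal C}j$ such that $\Sigma(j)<\Sigma(i)$. The extension that orders each bucket as $\Sigma$ does has no other disagreement. Taking expectations gives the first equality. The second follows from $p_{j,i}=1-p_{i,j}$. ∎

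### Proof of Lemma 3

Let $b(i)$ and $b^*(i)$ be the indices of the buckets containing $i$ in $\mathcal C$ and in $\mathcal C^*$. For $0\le k\le K$, the items that $\mathcal C$ puts on the wrong side of the $k$-th cut form two sets,

$$X_k=\{x:\ b^*(x)\le k<b(x)\},\qquad Y_k=\{y:\ b(y)\le k<b^*(y)\}.$$

Since $\mathcal C$ and $\mathcal C^*$ have the same shape, $\#X_k=\#Y_k$. Since $b^*$ is nondecreasing, $x<y$ for all $x\in X_k$ and $y\in Y_k$.

Introduce the intermediate sum

$$H=\sum_{(i,j):\ b^*(i)<b(j)}M_{i,j}.$$

Compare $H$ with $M(\mathcal C)$ column by column, and with $M(\mathcal C^*)$ row by row. After the common terms cancel,

$$H-M(\mathcal C)=\sum_{j=1}^n\Bigg[\sum_{x\in X_{b(j)-1}}M_{x,j}-\sum_{y\in Y_{b(j)-1}}M_{y,j}\Bigg],$$

$$M(\mathcal C^*)-H=\sum_{i=1}^n\Bigg[\sum_{y\in Y_{b^*(i)}}M_{i,y}-\sum_{x\in X_{b^*(i)}}M_{i,x}\Bigg].$$

So $M(\mathcal C^*)-M(\mathcal C)$ is the sum of these $2n$ brackets.

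(i) Match $X_k$ with $Y_k$ by any bijection. By (1), every bracket is nonnegative.

(ii) Every $(y,x)\in Y_k\times X_k$ is an inversion of $\mathcal C$, since $b(y)\le k<b(x)$ and $y>x$. Hence $(\#X_k)^2\le I(\mathcal C)$, and every bracket contains at most $2\sqrt{I(\mathcal C)}$ entries of $M$. ∎

### Proof of Theorem 4

Set $M_{i,j}=\max(p_{i,j},\,1/2+h)$. This matrix is monotone because $p$ is. By $\mathbf{NA}(h)$, it equals $p_{i,j}$ for $i<j$ and $1/2+h$ for $i>j$. In particular, $M(\mathcal C^*)=p(\mathcal C^*)$. Proposition 2 and Lemma 3(i) give

$$\Delta(\mathcal C)=p(\mathcal C^*)-p(\mathcal C)\ \ge\ M(\mathcal C)-p(\mathcal C)=\sum_{i\prec_{\mathcal C}j,\ i>j}\Big(\frac12+h-p_{i,j}\Big).$$

Each term is at least $2h$, and there is at least one term unless $\mathcal C=\mathcal C^*$. ∎

### Proof of Theorem 5

Write $\widehat{\mathcal C}=\widehat{\mathcal C}_{K,\lambda}$ and $\Delta=\Delta(\widehat{\mathcal C})$. By Proposition 2 applied to the empirical distribution, $\widehat p(\widehat{\mathcal C})\ge\widehat p(\mathcal C^*)$. Using this, then Lemma 3(ii), then (4),

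$$\Delta\ \le\ (p-\widehat p)(\mathcal C^*)-(p-\widehat p)(\widehat{\mathcal C})\ \le\ 4n\eta\sqrt{I(\widehat{\mathcal C})}\ \le\ 4n\eta\sqrt{\frac{\Delta}{2h}}.$$

This gives (5). By (2), $\eta^2\le\log(n(n-1)/\delta)/(2N)$ with probability at least $1-\delta$. This event does not depend on the shape, which proves (6).

It remains to compare (6) with (3). For $K=1$ the excess is zero. For $n=K=2$ the two bounds coincide. For $n\ge3$ and $K\ge2$, we have $\binom n\lambda\ge n$, and therefore

$$4\log\frac{n(n-1)}\delta\ \le\ 8\log\frac{\binom n\lambda}\delta\ \le\ 2^{\binom n2+1}\log\frac{\binom n\lambda}\delta.\qquad∎$$

## Appendix B - Bounds without Transitivity

For completeness, we derive the other two statistical theorems of Achab et al. (2019). Here $P$ is arbitrary. Let $f_{\mathcal C}(\sigma)=\sum_{i\prec_{\mathcal C}j}\mathbb I\{\sigma(j)<\sigma(i)\}$. With independent uniform signs $\epsilon_s$, set

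$$\mathcal R_N(\lambda)=\mathbb E_\epsilon\max_{\mathcal C\in\mathbf C_{K,\lambda}}\Big|\frac1N\sum_{s=1}^N\epsilon_sf_{\mathcal C}(\Sigma_s)\Big|.$$

**The rate $1/\sqrt N$.** Let $\mathcal C^\circ$ minimize $\Lambda_P$ over $\mathbf C_{K,\lambda}$, and put $g=\Lambda_P-\widehat\Lambda_N$. Then

$$\Lambda_P(\widehat{\mathcal C}_{K,\lambda})-\Lambda_P(\mathcal C^\circ)\ \le\ Z:=\max_{\mathcal C\in\mathbf C_{K,\lambda}}g(\mathcal C)-g(\mathcal C^\circ)\ \le\ 2\kappa(\lambda)\eta.$$

By (2) alone, with probability at least $1-\delta$,

$$Z\le\kappa(\lambda)\sqrt{2\log(n(n-1)/\delta)/N}.$$

This is at most the explicit bound of Achab et al., which they obtain by estimating $\mathcal R_N(\lambda)$ through $\binom n\lambda$.

For the form with $\mathcal R_N(\lambda)$ left unevaluated, we use the same two standard tools as they do and claim no simplification.

- The symmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1) states here that $\mathbb E\max_{\mathcal C}|g(\mathcal C)|\le2\,\mathbb E\mathcal R_N(\lambda)$. As $\mathbb Eg(\mathcal C^\circ)=0$, it gives $\mathbb EZ\le2\,\mathbb E\mathcal R_N(\lambda)$.
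- McDiarmid's (1989) inequality concerns a function of $N$ independent variables that changes by at most $c$ when one variable is changed. Such a function exceeds its mean by more than $c\sqrt{N\log(1/\delta)/2}$ with probability at most $\delta$. It applies to $Z$ with $c=2\kappa(\lambda)/N$.

Thus, with probability at least $1-\delta$,

$$Z\le2\,\mathbb E\mathcal R_N(\lambda)+\kappa(\lambda)\sqrt{2\log(1/\delta)/N}.$$

Adding the approximation error of the shape $\lambda$ to both sides gives their generalization bound, with $2\,\mathbb E\mathcal R_N(\lambda)$ in place of $4\,\mathbb E\mathcal R_N(\lambda)$.

**Choice of the shape.** Let $\widehat{\mathcal C}^{(1)},\dots,\widehat{\mathcal C}^{(L)}$ be empirical minimizers for $L$ candidate shapes $\lambda^{(1)},\dots,\lambda^{(L)}$. Let $\widehat m$ minimize $\widehat\Lambda_N(\widehat{\mathcal C}^{(m)})+2\mathcal R_N(\lambda^{(m)})$.

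Put $S=\sum_{i<j}|p_{i,j}-\widehat p_{i,j}|$. Then $|g(\mathcal C)|\le S$ for every bucket order, whatever its shape. Since the penalties are nonnegative, for every $m$,

$$\Lambda_P(\widehat{\mathcal C}^{(\widehat m)})\le\widehat\Lambda_N(\widehat{\mathcal C}^{(m)})+2\mathcal R_N(\lambda^{(m)})+S\le\Lambda_P(\widehat{\mathcal C}^{(m)})+2\mathcal R_N(\lambda^{(m)})+2S.$$

Each $\widehat p_{i,j}$ has mean $p_{i,j}$ and variance at most $1/(4N)$, so $\mathbb ES\le\binom n2/(2\sqrt N)$. Therefore

$$\mathbb E\Lambda_P(\widehat{\mathcal C}^{(\widehat m)})\le\min_{1\le m\le L}\Big\{\mathbb E\Lambda_P(\widehat{\mathcal C}^{(m)})+2\,\mathbb E\mathcal R_N(\lambda^{(m)})\Big\}+\frac{\binom n2}{\sqrt N}.$$

This is their oracle inequality, with the remainder $5L\binom n2\sqrt{\pi/(2N)}$ replaced by a smaller one that does not depend on $L$.
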